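\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tq}{\tilde q}
\newcommand{\tQ}{\tilde Q}

\title{Sample path estimation for jump processes\\ by conditioning on the first jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foxall's general sample path estimate bounds, for all time, the distance between a real-valued hybrid jump process and its compensator. Such a process has bounded jumps and a locally bounded jump rate, and need not be Markov. We prove the estimate directly from the construction of the process, by induction on the number of jumps. The induction step comes down to one ordinary integral, and no martingale theory or stochastic calculus is used. The same proof gives the sharper constant of Bennett and Freedman.
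\end{abstract}

\section{Introduction}\label{sec:intro}

In this article we give an elementary proof of the general sample path estimate of Foxall \cite[Theorem 4]{foxall}, on which the applications in that paper rest. The estimate concerns a real process $X$ that jumps at a locally bounded, history-dependent rate, has jumps of size at most $c$, and is absolutely continuous between jumps. Write $M(X)$ for the compensated process and $\langle X\rangle$ for the predictable quadratic variation. Then for $\lambda,a>0$, each of $M(X)$ and $-M(X)$ has probability at most $e^{-\lambda a}$ of ever reaching $a+\frac{\lambda}{2}e^{\lambda c}\langle X\rangle$. We prove this under the original hypotheses, which allow explosion.\\

Estimates of this kind go back to Freedman \cite{freedman} in discrete time, and to Shorack and Wellner \cite{sw} and van de Geer \cite{vdg} in continuous time. Howard, Ramdas, McAuliffe and Sekhon \cite{hrms} give a unified account in terms of line crossing, and versions for marked point processes appear in \cite{wls} and, recently, \cite{janz}. Applied to $X$, each proof that we know has three stages. One shows that the compensated jumps form a local martingale, uses stochastic calculus to build an exponential local supermartingale, and then localizes and applies the maximal inequality of Ville or Doob. All three stages appear in \cite{foxall} and, for Markov chains, in Darling and Norris \cite[Section 8]{dn}. Foxall's later proof \cite[Section 3]{naming} is shorter and more general, because it imports It\^o's formula and the theory of compensators for semimartingales.\\

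The proof given here needs none of the three stages. Taylor's formula reduces the estimate to showing that an explicit process $Y$ reaches level $b$ with probability at most $e^{-b}$. Until its first jump, $Y$ follows a deterministic curve $Q-\tQ$, where $Q$ is the integrated jump rate and $\tQ$ is the integral of an exponentially weighted rate. Say that this curve first reaches $b$ at time $T$. Either there is no jump by time $T$, or there is one and we apply the induction hypothesis to what follows it. The bounds for the two cases add up to
$$e^{-b}e^{-\tQ(T)}+e^{-b}\int_0^T\tQ'(t)e^{-\tQ(t)}dt=e^{-b}.$$
Only probabilities are averaged, so no localization is required, and $T$ is a number, so no optional stopping is required. Besides Taylor's formula we use only Fubini's theorem and the fundamental theorem of calculus.\\

Several of the ideas are borrowed. Induction on the number of jumps is the textbook route to Lundberg's inequality in risk theory \cite[Chapter 7]{dickson}. There the claims are i.i.d.\ and ruin can occur only at a claim. The process $e^Y$ is the usual likelihood ratio for a marked point process \cite{bremaud}, so the bound $e^{-b}$ is a case of Ville's inequality \cite{ville}. Confortola, Fuhrman and Jacod \cite{cfj} use deterministic equations between jumps in place of martingale representation, to solve backward stochastic differential equations. We therefore claim none of the inequalities below as new. Our contribution is the observation that the induction from risk theory closes with no loss for history-dependent data, even when the level can be reached between jumps.\\

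Section \ref{sec:main} defines the processes and states the results. Section \ref{sec:app} gives three short applications, and Section \ref{sec:proof}, which does not depend on them, has the proofs. Our argument needs a first jump. So it covers the whole class in \cite[Theorem 4]{foxall}, but not the Brownian terms or infinite activity permitted in \cite{naming}. The other theorems of \cite{foxall} are neither used nor reproved.

\section{Definition and Main Results}\label{sec:main}

We use the construction in \cite{foxall}. Let $\Omega$ be the set of sequences $\omega=(w_i,u_i)_{i\ge1}$ in $(0,\infty)\times[0,1]$ with $\sum_i w_i=\infty$. Under $\P$ all coordinates are independent, the $w_i$ are exponential with mean $1$, and the $u_i$ are uniform. Suppose we are given a random \emph{lifetime} $\zeta\in[0,\infty]$ and a \emph{rate} $q_t\ge0$, defined for $t<\zeta$. All functions are assumed jointly measurable in their arguments. The jump times are
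$$r_i=\inf\Big\{t<\zeta:\int_0^tq_sds\ge w_1+\dots+w_i\Big\},\qquad i\ge1,$$
with $\inf\varnothing=\infty$, and we put $r_0=0$. The \emph{history} at time $t$ is $K_t=\{(r_i,u_i):i\ge1,\ r_i\le t\}$, and $K_{t^-}$ is defined in the same way with $r_i<t$. Let $\F_t=\sigma(K_s:s\le t)$.\\

A real \emph{hybrid jump process} (hjp) is a process of the form
\begin{equation}\label{eq:hjp}
X_t=X_0+\int_0^tD_sds+\sum_{(s,u)\in K_t}\Delta_s(u),\qquad t<\zeta,
\end{equation}
whose data satisfy the following conditions.
\begin{enumerate}[noitemsep]
\item The rate $q$, the derivative $D$ and the jump function $\Delta$ are adapted to $(\F_t)$.
\item The map $t\mapsto\Delta_t$ is left-continuous.\footnote{In \cite{foxall}, $\Delta_t$ is an element of $L^\infty[0,1]$, so \eqref{eq:hjp} presupposes a choice of representative. We take it to be made by a fixed rule, such as $u\mapsto\limsup_{m\to\infty}m\int_u^{(u+1/m)\wedge1}\Delta_t(v)dv$, so that equal elements give equal functions.}
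\item For each $t<\zeta$, $q$ is bounded and $D$ is integrable on $[0,t]$.
\item There is a constant $c>0$ with $|\Delta_t(u,\omega)|\le c$ for a.e.\ $(t,u,\omega)$ such that $t<\zeta(\omega)$.
\end{enumerate}
In \cite{foxall} the lifetime is $\lim_n\inf\{t:q_t\ge n\}$, which makes the bound on $q$ automatic. The \emph{drift} and \emph{diffusivity} of $X$ are
$$\mu_t=D_t+q_t\int_0^1\Delta_t(u)du\quad\hbox{and}\quad\sigma_t^2=q_t\int_0^1\Delta_t(u)^2du,$$
and the \emph{compensated process} and \emph{predictable quadratic variation} are defined, as in \cite{foxall}, by
$$M_t(X)=X_t-X_0-\int_0^t\mu_sds\quad\hbox{and}\quad\langle X\rangle_t=\int_0^t\sigma_s^2ds.$$

The induction uses only two features of this setting. Given a lifetime $\zeta$, a rate $q$ and a real jump function $h_t(u)$, not necessarily bounded, let
\begin{equation}\label{eq:Y}
\tq_t=q_t\int_0^1e^{h_t(u)}du\quad\hbox{and}\quad Y_t=\sum_{(s,u)\in K_t}h_s(u)+\int_0^t(q_s-\tq_s)ds.
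\end{equation}
Call $(\zeta,q,h)$ \emph{admissible} if
\begin{enumerate}[noitemsep,label=(A\arabic*)]
\item $q$ and $\tq$ are integrable on $[0,t]$ whenever $t<\zeta$, and
\item for each $t$, on the set $\{t<\zeta\}$, $q_t$ is determined by $K_t$ and $h_t$ is determined by $K_{t^-}$.
\end{enumerate}
Here ``determined'' means that two outcomes with the same history give the same value. We do not require $\zeta$ to be a stopping time.

\begin{theorem}[Level crossing]\label{thm:level}
If $(\zeta,q,h)$ is admissible, then for every $b\in\R$,
$$\P(Y_t\ge b\ \hbox{for some}\ t<\zeta)\le e^{-b}.$$
\end{theorem}

The choice $h=\pm\lambda\Delta$ gives the main result.

\begin{theorem}[General sample path estimate]\label{thm:sampath}
Let $X$ be a real hjp on $[0,\zeta)$ with jumps bounded by $c>0$. For $\lambda,a>0$ and either sign $\bullet\in\{+,-\}$,
\begin{equation}\label{eq:sampath}
\P\Big(\bullet M_t(X)\ge a+\frac{\lambda}{2}e^{\lambda c}\langle X\rangle_t\ \hbox{for some}\ t<\zeta\Big)\le e^{-\lambda a}.
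\end{equation}
This remains true when the slope $\frac{\lambda}{2}e^{\lambda c}$ is lowered to $\gamma(\lambda)=(e^{\lambda c}-1-\lambda c)/(\lambda c^2)$.
\end{theorem}

Inequality \eqref{eq:sampath} is \cite[Theorem 4]{foxall}. The slope $\gamma(\lambda)$ is the one familiar from the inequalities of Bennett and Freedman; see \cite{hrms}.

\section{Applications}\label{sec:app}

\noindent\textbf{Freedman's inequality.} Let $X$ be as in Theorem \ref{thm:sampath}. Given $x,v>0$, put $y=cx/v$, $\lambda=c^{-1}\log(1+y)$ and $a=x-\gamma(\lambda)v$. Then $\lambda a=vc^{-2}((1+y)\log(1+y)-y)>0$, and the theorem gives
$$\P(\bullet M_t(X)\ge x\ \hbox{and}\ \langle X\rangle_t\le v\ \hbox{for some}\ t<\zeta)\le\exp\Big(-\frac{v}{c^2}\big((1+y)\log(1+y)-y\big)\Big).$$

\noindent\textbf{First passage times.} Let $X$ have the form \eqref{eq:hjp}, possibly with unbounded jumps. Suppose that for some $\lambda>0$ the triple $(\zeta,q,\lambda\Delta)$ is admissible and
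$$\lambda D_t+q_t\int_0^1(e^{\lambda\Delta_t(u)}-1)du\le0\quad\hbox{for}\ t<\zeta.$$
Then $\lambda(X_t-X_0)\le Y_t$, so by Theorem \ref{thm:level} the probability that $X_t\ge X_0+x$ for some $t<\zeta$ is at most $e^{-\lambda x}$. When the data do not depend on $(t,\omega)$, this is Lundberg's inequality.\\

\noindent\textbf{The Poisson process.} The slope $\gamma(\lambda)$ cannot be lowered further if the estimate is to hold for all $a$. Since $\gamma$ increases continuously from $0$, any smaller positive slope is $\gamma(\theta)$ for some $\theta\in(0,\lambda)$. Let $X=cN$, where $N$ is a Poisson process of rate $1$. For an integer $k\ge1$ put $t=ke^{-\theta c}$ and $a=k(\theta c-1+e^{-\theta c})/\theta>0$. If $N_t=k$ then $M_t(X)=a+\gamma(\theta)\langle X\rangle_t$. By Stirling's formula,
$$\P(N_t=k)=e^{-\theta a}\,k^ke^{-k}/k!\sim e^{-\theta a}/\sqrt{2\pi k},$$
which exceeds $e^{-\lambda a}$ for large $k$.

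\section{Proofs}\label{sec:proof}

We first describe an admissible triple up to its first jump. Let $z=\sup_\omega(r_1\wedge\zeta)(\omega)$. For $t<z$, let $q^\circ_t,h^\circ_t,\tq^\circ_t$ be the values of $q_t,h_t,\tq_t$ at any outcome with $t<r_1\wedge\zeta$. All such outcomes have empty history, so by (A2) the choice does not matter. One outcome serves for all of $[0,t]$, so by (A1) the deterministic functions
$$Q(t)=\int_0^tq^\circ_sds\quad\hbox{and}\quad\tQ(t)=\int_0^t\tq^\circ_sds,\qquad 0\le t\le z,$$
are well defined, and are finite for $t<z$. Let $R=\inf\{t\le z:Q(t)\ge w_1\}$, a function of $w_1$ alone. Since $(q,\tq)=(q^\circ,\tq^\circ)$ before time $r_1\wedge\zeta$,
\begin{equation}\label{eq:before}
r_1\wedge\zeta=R\wedge\zeta,\quad\hbox{and}\quad Y_t=Q(t)-\tQ(t)\ \hbox{ for }\ t<r_1\wedge\zeta.
\end{equation}
For finite $t\le z$ we have $\P(R>t)=\P(w_1>Q(t))=e^{-Q(t)}$. Hence $R$ has density $q^\circ_te^{-Q(t)}$ on $[0,z)$, and has no atom at a finite time.

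\begin{proof}[Proof of Theorem \ref{thm:level}]
Let $E_n$ be the event\footnote{It is measurable, being the union over $0\le i<n$ and rational $v$ of $\{r_i\le v<r_{i+1}\wedge\zeta,\ \max_{[r_i,v]}Y\ge b\}$, where $Y$ is continuous on $[r_i,v]$.} that $Y_t\ge b$ for some $t<r_n\wedge\zeta$. By (A1) there are finitely many jumps up to any $t<\zeta$, so $E_n$ increases to the event in the theorem. We show by induction on $n$ that
$$\P(E_n)\le e^{-b}\quad\hbox{for every admissible triple and every}\ b\in\R.$$
The event $E_0$ is empty. Assume the claim for $n$. Let $T$ be the first $t<z$ at which $Q(t)-\tQ(t)\ge b$, or $T=z$ if there is none.

\medskip
\emph{Crossing before the first jump.} By \eqref{eq:before}, $E_1$ requires $T<z$ and $R>T$. When $T<z$ we have $\P(R>T)=e^{-Q(T)}$ and $Q(T)\ge b+\tQ(T)$. So in all cases, with $e^{-\infty}=0$,
\begin{equation}\label{eq:early}
\P(E_1)\le e^{-b}e^{-\tQ(T)}.
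\end{equation}

\emph{Crossing at or after the first jump.} On $E_{n+1}\setminus E_1$, \eqref{eq:before} gives $r_1=R<\zeta$ and $R\le T$, hence a.s.\ $R<T$. Fix $(w_1,u_1)$ with $R=t<T$ and $u_1=u$, and regard
$$\zeta'=(\zeta-t)^+,\qquad q'_s=q_{t+s},\qquad h'_s=h_{t+s}$$
as functions of the remaining coordinates, whose law is again $\P$. Where $\zeta'>0$ we have $r_1=t$ and $\int_0^tq_sds=w_1$, so the new triple has jumps $(r_{i+1}-t,u_{i+1})$, $i\ge1$. Together with the fixed point $(t,u)$, its history determines the original history, so it is admissible. Also $h_t=h^\circ_t$ there, because $K_{t^-}$ is empty. The process $Y'$ of the new triple therefore satisfies
$$Y_{t+s}=y+Y'_s\ \hbox{ for }\ s<\zeta',\quad\hbox{where}\quad y=Q(t)-\tQ(t)+h^\circ_t(u).$$
For $E_{n+1}\setminus E_1$ to occur, $Y'$ must reach the fixed level $b-y$ before its $n$th jump and before $\zeta'$. By the induction hypothesis this has probability at most $e^{-b+y}$. Integrating over the independent variables $R$ and $u_1$,
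\begin{equation}\label{eq:late}
\begin{aligned}
\P(E_{n+1}\setminus E_1)&\le\int_0^T\!\!\int_0^1q^\circ_te^{-Q(t)}\,e^{-b+Q(t)-\tQ(t)+h^\circ_t(u)}\,du\,dt\\
&=e^{-b}\int_0^T\tq^\circ_te^{-\tQ(t)}dt\ =\ e^{-b}\big(1-e^{-\tQ(T)}\big).
\end{aligned}
\end{equation}
Adding \eqref{eq:early} and \eqref{eq:late} gives $\P(E_{n+1})\le e^{-b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampath}]
Take $h=\bullet\lambda\Delta$. An $\F_t$-measurable variable cannot distinguish two outcomes with the same $K_t$, so $K_t$ determines $q_t$ and $\Delta_t$. Then $K_{t^-}$ determines $\Delta_0$ and $\Delta_s$ for all $s<t$, and hence $\Delta_t$ by left-continuity. This is (A2). After setting $\zeta=0$ on a null set, which preserves (A2), every outcome has $|h_s(u)|\le\lambda c$ for a.e.\ $(s,u)$ with $s<\zeta$. Thus $\tq\le e^{\lambda c}q$ a.e., and (A1) holds.

For $x\le\lambda c$, Taylor's formula gives
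$$e^x-1-x=x^2\int_0^1(1-v)e^{vx}dv\le x^2\int_0^1(1-v)e^{v\lambda c}dv=x^2\,\frac{\gamma(\lambda)}{\lambda},$$
and the last integral is at most $\frac12e^{\lambda c}$, so $\gamma(\lambda)\le\frac{\lambda}{2}e^{\lambda c}$. The derivative $D$ cancels in $M(X)$, so \eqref{eq:Y} reads
$$Y_t=\bullet\lambda M_t(X)-\int_0^tq_s\int_0^1\big(e^{h_s(u)}-1-h_s(u)\big)du\,ds\ \ge\ \lambda\big({\bullet M_t(X)}-\gamma(\lambda)\langle X\rangle_t\big).$$
Theorem \ref{thm:level} with $b=\lambda a$ now gives the estimate with slope $\gamma(\lambda)$, and \eqref{eq:sampath} follows because $\langle X\rangle_t\ge0$.
\end{proof}

\end{document}
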